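\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\newcommand{\QF}{\texttt{QFedTD}}
\newcommand{\RQF}{\texttt{RQFedTD}}

\title{Sharp Bounds and the Minimax Rate for Federated TD Learning\\ with Quantization, Erasures and Markovian Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ agents that evaluate a common policy from Markovian trajectories with mixing time $\tau$. Their messages pass through an unbiased quantizer with distortion $\zeta$ and reach a server with probability $p$. Write $\kappa=(1+\zeta)/p$. Dal Fabbro, Mitra and Pappas proved that their algorithm \QF{} has mean-square error $\tilde O(\tau\kappa/(NT))$ after $T\gtrsim N\tau\kappa$ steps, with conditioning factors suppressed. We prove that the same algorithm has error $\tilde O((\tau+\kappa)/(NT))$, after a burn-in that shrinks with $N$, up to a logarithm. In particular, the admissible step-size grows with the number of agents and can exceed $1/\tau$. The sum $\tau+\kappa$ is tight for \QF{}. We then give a recentered variant, which uses no acknowledgements, with error $O(\tau(1+\kappa/T)/(NT))$ plus an exponentially decaying transient. A matching lower bound holds for all protocols. The main tool is a decoupling argument that removes one agent at a time.
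\end{abstract}

\section{Introduction}
How much accuracy does a team of reinforcement learning agents lose when its messages are coarsely quantized and often dropped? The simplest place to ask this is policy evaluation by temporal difference (TD) learning with linear features \cite{sutton,tvr}. For one agent, finite-time bounds under Markovian sampling go back to \cite{bhandari,srikant}. For $N$ agents with ideal links, an $N$-fold reduction of the leading error term is known in several settings \cite{khodadadian,mangold,zhu,naskar}.

Dal Fabbro, Mitra and Pappas \cite{dmp} showed that this speedup survives unbiased quantization and Bernoulli erasures. In their bound for \QF{}, the mixing time $\tau$ is multiplied by the channel factor $\kappa=(1+\zeta)/p$. The bound also has a term that does not decrease with $N$, and their speedup result needs a horizon proportional to $N$. Finally, their step-size is below $1/\tau$ however many agents take part. Restrictions of this last kind are usual for unprojected TD. The analysis in \cite{mitra} has one, Lee and Orabona \cite{lee} remove the conditioning from the step-size but keep the mixing time, and Samsonov et al.\ \cite{samsonov} handle Markovian data by discarding samples. We ask: \emph{which of these three costs are real, for \QF{} and for the best algorithm?}

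The closest results concern links that lose no packets. Using error feedback, Mitra, Pappas and Hassani \cite{ef} obtain a single-agent error floor in which mixing time and compression add, and a multi-agent bound in which compression affects only higher-order terms. Maity and Mitra \cite{maity} use batching and innovation coding to keep the $\tilde O(1/T)$ rate for one agent with i.i.d.\ samples. Both schemes rely on the sender knowing what the server decoded. An erasure channel without acknowledgements does not provide this.

\textbf{Contributions.} Our first result sharpens the main theorem of \cite{dmp} for the same algorithm and model. The product $\tau\kappa$ becomes the sum $\tau+\kappa$, the term without speedup disappears, and the step-size may grow in proportion to $N/(\tau+\kappa)$. Thus collaboration shortens the transient as well as lowering the variance. We know of no earlier analysis of federated TD under Markovian sampling that allows this range of step-sizes.

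Our second result is that recentering moves both quantization and erasures out of the leading term, without acknowledgements. They cost only a factor $1+\kappa/T$. Lower bounds show that \QF{} cannot achieve this with any constant step-size, and that no protocol can do better.

Several ingredients are borrowed. Telescoping TD errors along an arbitrary trajectory is in the spirit of Schapire and Warmuth \cite{sw}. Recentering comes from \cite{svrg}, and was used for TD in \cite{korda,llp}. Quantizing gradient differences, and the benefit of independent quantizers for the step-size, appear in \cite{horvath}. Spending many messages on one minibatch, and proving lower bounds with a worst-case quantizer, appear in \cite{huang}. The new step in our analysis is the treatment of Markovian dependence in Lemmas~\ref{lem:dec} and~\ref{lem:key}.

\section{System Model and Problem Formulation}
We use the model of \cite{dmp}.

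\textbf{Policy Evaluation with Linear Function Approximation.} A fixed policy induces a transition matrix $P$ on a finite state space, with rewards $|R(s)|\le\bar r$ and discount $\gamma\in(0,1)$. The value of state $s$ is approximated by $\ip{\phi(s)}{\theta}$. The features $\phi(s)$ span $\mathbb R^m$ and satisfy $\|\phi(s)\|\le1$. For a transition $o=(s,s')$, the TD direction is
\[
g(\theta,o)=R(s)\phi(s)-A(o)\theta,\qquad A(o)=\phi(s)\big(\phi(s)-\gamma\phi(s')\big)^\top .
\]
Agent $i\in[N]$ follows a chain $(s_{i,k})$ with kernel $P$ and sees $o_{i,k}=(s_{i,k},s_{i,k+1})$ in slot $k$. The chains are independent and start from arbitrary fixed states, which may coincide.

\textbf{Communication Model and the \QF{} Algorithm.} In each slot, the server broadcasts without error and each agent may upload one quantized vector.

\begin{definition}\label{def:q}
A random map $\Q:\mathbb R^m\to\mathbb R^m$ is an unbiased quantizer with distortion $\zeta\ge0$ if $\E\Q(y)=y$ and $\E\|\Q(y)-y\|^2\le\zeta\|y\|^2$ for every $y$.
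\end{definition}

The upload arrives if $b_{i,k}=1$, where $b_{i,k}$ is Bernoulli with mean $p\in(0,1]$. We call the $b_{i,k}$ and the quantizer seeds the \emph{channel variables}. They are mutually independent and independent of the trajectories. From a fixed $\theta_0$, \QF{} iterates
\begin{equation}\label{eq:alg}
\theta_{k+1}=\theta_k+\frac{\alpha}{N}\sum_{i=1}^N b_{i,k}\,\Q\big(g(\theta_k,o_{i,k})\big).
\end{equation}
We write $\eta=\alpha p$ for the effective step-size and $\kappa=(1+\zeta)/p$. For fixed $y$,
\begin{equation}\label{eq:chan}
\E\big[b_{i,k}\Q(y)/p\big]=y,\qquad \E\big\|b_{i,k}\Q(y)/p-y\big\|^2\le(\kappa-1)\|y\|^2 .
\end{equation}

\textbf{Objective and Challenges.} We want the exact dependence of the error on $\tau$, $\kappa$ and $N$. The usual argument compares $\theta_k$ with $\theta_{k-\tau}$. This charges the channel noise once for every step of a mixing window, and it gives nothing when $\eta\tau\gg1$. A second difficulty is that $\Q$ may be discontinuous, so two runs of the algorithm on nearby inputs need not stay close.

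\section{Main Results}
\begin{assumption}
$P$ is irreducible and aperiodic.
\end{assumption}

This assumption is in force throughout. Let $\pi$ be the stationary law. For a function $f$ of a transition, $\bar f$ denotes its mean under $s\sim\pi$, $s'\sim P(s,\cdot)$. Let $\omega\in(0,1]$ be the least eigenvalue of $\Sigma=\E_\pi[\phi\phi^\top]$, and put $\mu=\omega(1-\gamma)$. By Cauchy--Schwarz, $x^\top\bar Ax\ge(1-\gamma)x^\top\Sigma x\ge\mu\|x\|^2$. The target $\theta^*$ is the unique zero of $\bar g$. As in \cite{dmp}, set $\sigma=\max\{1,\bar r,\|\theta^*\|\}$ and $\delta_k=\|\theta_k-\theta^*\|$. Then
\[
\|\bar A^{-1}\|\le1/\mu,\qquad \|A(o)\|\le2,\qquad \|g(\theta^*,o)\|\le3\sigma .
\]

\begin{definition}
Let $\rho(t)=\max_{s,s'}\|P^t(s,\cdot)-P^t(s',\cdot)\|_{\rm TV}$. The mixing time is $\tau=\min\{t\ge1:\rho(t)\le1/4\}$.
\end{definition}

Our first result involves the time scale
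\[
T_0=\tau\log\frac2\omega+\frac1{\mu(1-\gamma)}+\frac{\tau+\kappa}{\mu N}.
\]

\begin{theorem}\label{thm:main}
There are universal constants $c_0,C_1>0$ such that, if $\alpha p\le c_0/(\mu T_0)$, the iterates \eqref{eq:alg} satisfy, for all $T\ge0$,
\begin{equation}\label{eq:main}
\E\delta_T^2\le C_1e^{-\alpha p\mu T/6}\big(\delta_0^2+(\alpha p\tau\sigma)^2\big)+C_1\,\frac{\alpha\sigma^2\,(p\tau+1+\zeta)}{\mu N}.
\end{equation}
\end{theorem}

\textbf{Discussion.} Theorem~1 of \cite{dmp} requires $\alpha\lesssim\mu/(\tau'\zeta')$ and has the error floor
\[
\frac{\tau'\sigma^2}{\mu}\Big(\frac{\alpha\zeta'}{N}+\alpha^3\Big),
\]
where $\zeta'=\max\{1,\zeta\}$ and $\tau'$ is a mixing time at precision $\alpha^2$.\footnote{In \cite{dmp}, $\tau'$ measures the mixing of the TD direction and is bounded through the mixing of the chain, which gives $\tau'=O(\tau\log(\sigma/\alpha))$. This order is attained in the example of Section~\ref{sec:lower}. For special features $\tau'$ can be smaller. Our comparisons are in terms of the mixing time of the chain.} The floor in \eqref{eq:main} replaces $\tau'\zeta'$ by $p\tau+1+\zeta$. It has no factor $\log(1/\alpha)$ and no $\alpha^3$ term. At a given effective step-size, the channel therefore costs only a constant factor whenever $\kappa\le\tau$.

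Our step-size condition is equivalent, up to constants, to
\begin{equation}\label{eq:range}
\alpha p\lesssim\min\Big\{1-\gamma,\ \frac{N}{\tau+\kappa},\ \frac1{\mu\tau\log(2/\omega)}\Big\}.
\end{equation}
This contains the range $\alpha\lesssim\mu/(\tau\zeta')$. In that range $\alpha p\tau\lesssim1$, so the transients of the two theorems agree up to universal constants in the prefactor and the exponent.

\begin{corollary}\label{cor}
Let $NT\ge2$, $T\ge6T_0\log(NT)/c_0$ and $\alpha=6\log(NT)/(p\mu T)$. Then
\[
\E\delta_T^2=O\Big(\frac{\max\{\delta_0^2,\sigma^2\}\,(\tau+\kappa)\log(NT)}{\mu^2NT}\Big).
\]
\end{corollary}

The corresponding corollary of \cite{dmp} has $\tau'\kappa$ in place of $\tau+\kappa$, and needs $T\gtrsim N\tau'\kappa\log(NT)/\mu^2$. It thus covers fewer than $T$ agents. Corollary~\ref{cor} allows $N$ to be exponential in $T/T_0$.

\textbf{A Recentered Algorithm.} The remaining $\kappa$ is due to messages that stay large even at $\theta^*$. The following scheme, \RQF{}, sends only batch averages and differences, both of which become small. It takes a horizon $T$, a step-size $\eta$ and an integer $K$. Set
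\[
L=\lfloor T/(8K)\rfloor,\qquad B_r=K+\lfloor2^{r-L-3}T\rfloor,\qquad \vartheta_0=\theta_0 .
\]
Epoch $r=1,\dots,L$ has anchor $\vartheta=\vartheta_{r-1}$ and four phases. The chains keep moving in all of them.
\begin{enumerate}
\item Wait for $K$ slots.
\item For $B_r$ slots, agent $i$ averages $g(\vartheta,o_{i,k})$. Call the average $G_i$.
\item For $B_r$ slots, agent $i$ uploads a fresh copy of $\Q(G_i)$. The server divides the sum of all received vectors by $pNB_r$ and calls the result $\hat g$.
\item Starting from $\theta=\vartheta$, perform $K$ updates
\[
\theta\leftarrow\theta+\eta\hat g+\frac{\eta}{pN}\sum_{i=1}^Nb_{i,k}\,\Q\big(g(\theta,o_{i,k})-g(\vartheta,o_{i,k})\big),
\]
and let $\vartheta_r$ be the last iterate.
\end{enumerate}
The output is $\vartheta_L$. The number of slots used is $\sum_r(2K+2B_r)\le4KL+T/2\le T$. Define
\[
T_1=\tau\log\frac2\mu+\frac1{\mu(1-\gamma)}+\frac{\tau+\kappa}{\mu^2N}.
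\]

\begin{theorem}\label{thm:rec}
There are universal constants $c_1,C_2,c,C>0$ such that \RQF{} with $\eta=c_1/(\mu T_1)$ and $K=\lceil C_2T_1\rceil$ satisfies, for all $T\ge1$,
\[
\E\|\vartheta_L-\theta^*\|^2\le Ce^{-cT/T_1}(\delta_0^2+\sigma^2)+C\,\frac{\tau\sigma^2}{\mu^2NT}\Big(1+\frac\kappa T\Big).
\]
\end{theorem}

For the lower bounds, let $\Q_\zeta(y)$ equal $(1+\zeta)y$ with probability $1/(1+\zeta)$, and $0$ otherwise. It satisfies Definition~\ref{def:q} and \eqref{eq:chan} with equality. A \emph{protocol} is any scheme that uses the channel for $T$ slots. Each agent may feed the quantizer any function of what it has seen. The server may broadcast, and finally output, any function of what it has received. Acknowledgements and shared randomness are allowed.

\begin{theorem}\label{thm:low}
Fix $\gamma$, $p$, $\zeta$ and an integer $\tau\ge1$, and let the quantizer be $\Q_\zeta$. The following hold with a universal $c>0$.

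(a) There is an instance with mixing time $\tau$ and $\omega=\sigma=\delta_0=1$ on which, for $N\ge2$ and $T\ge2\tau$, \QF{} satisfies
\begin{align*}
\E\delta_T^2&\ge c\,\frac{\alpha(p\tau+1+\zeta)}{\mu N}&&\text{if }\ \frac1T\le\alpha p\mu\le\frac1{2\tau},\\
\E\delta_T^2&\ge c\min\Big\{1,\frac{\kappa-1}{\mu^2NT}\Big\}&&\text{for every }\alpha>0.
\end{align*}

(b) Suppose $m=1$ or $\tau\ge1/(1-\gamma)$. For all $N,T\ge1$ and every protocol, there is an instance with mixing time $\tau$, $\omega=1/m$ and $\sigma=1$ on which the output $\hat\theta$ satisfies
\[
\E\|\hat\theta-\theta^*\|^2\ge c\min\Big\{1,\frac{\tau}{\mu^2NT}\Big(1+\frac\kappa T\Big)\Big\}.
\]
\end{theorem}

So the floor in Theorem~\ref{thm:main} is tight in $\alpha,p,\zeta,\tau,N$ and $\gamma$. In the range of part (b), Theorem~\ref{thm:rec} gives the minimax rate up to a constant once its transient has decayed. For $T\ge\kappa$, this is the rate of an ideal channel. Section~\ref{sec:lower} also shows that, for fixed $\gamma$, each restriction in \eqref{eq:range} is needed.

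\begin{remark}
We do not claim that $T_1$, or the dependence of $T_0$ on $\gamma$, is optimal. The lower bounds are worst-case over Definition~\ref{def:q}, and a particular quantizer may do better. As in \cite{dmp}, the tuning uses the problem parameters.
\end{remark}

\section{Proofs of the Upper Bounds}
Write $\rms{x}=(\E\|x\|^2)^{1/2}$. The letter $C$ denotes universal constants that do not depend on $c_0,c_1,C_2$. We take $c_0\le1/8$ and decrease it finitely many times. Put
\[
\beta=2^{-1/(2\tau)},\qquad\lambda=\eta\mu/6,\qquad w_k=e^{\lambda k}.
\]
The function $\rho$ is nonincreasing and submultiplicative, and it dominates $\|P^t(s,\cdot)-\pi\|_{\rm TV}$ \cite[Section~4.4]{lp}. Hence
\begin{equation}\label{eq:mix}
\rho(t)\le4^{1-t/\tau}=4\beta^{4t},\qquad\sum_{t\ge0}\beta^{t/2}\le8\tau .
\end{equation}
We assume throughout that $\eta\le c_0/(\mu T_0)$. This gives
\begin{equation}\label{eq:step}
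\eta\le c_0(1-\gamma),\qquad\eta(\tau+\kappa)\le c_0N,\qquad\lambda\tau\log(2/\omega)\le c_0,\qquad e^\lambda\le\beta^{-1/2}.
\end{equation}

\textbf{Outline of the proof.} Lemma~\ref{lem:energy} shows that TD updates amplify a perturbation by at most a constant factor, whatever the trajectories. One transition of one agent therefore has influence of order $\eta/N$ on all later iterates. Lemma~\ref{lem:dec} shows that a vector built from such small influences is almost independent of that agent's current state. The small parameter is then $\eta\tau/N$ in place of $\eta\tau$. Lemma~\ref{lem:key} uses this to treat an ideal channel. Lemma~\ref{lem:chan} adds the channel errors as orthogonal impulses, so they never pick up a factor $\tau$.

Define $d_{i,k}(x)=\ip{\phi(s_{i,k})-\gamma\phi(s_{i,k+1})}{x}$ and
\begin{equation}\label{eq:forms}
\hat A_k=\frac1N\sum_iA(o_{i,k}),\qquad U_k(x)=\frac1N\sum_i\ip{\phi(s_{i,k})}{x}^2,\qquad D_k(x)=\frac1N\sum_id_{i,k}(x)^2 .
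\end{equation}
Let $W_k(x)=\|x\|^2-\eta\gamma U_k(x)$, so that $\frac78\|x\|^2\le W_k(x)\le\|x\|^2$. Let $\Gamma_{k,j}=(I-\eta\hat A_{k-1})\cdots(I-\eta\hat A_j)$, with $\Gamma_{k,k}=I$. A superscript $(i)$ means that agent $i$ is omitted from the sums, while the factor $1/N$ is kept.

\begin{lemma}\label{lem:energy}
For all trajectories and all $x,v\in\mathbb R^m$, the vector $x'=(I-\eta\hat A_k)x+\eta v$ satisfies
\[
W_{k+1}(x')\le W_k(x)-\eta(1-\gamma)U_k(x)-\frac\eta2D_k(x)+2\eta\ip xv+4\eta^2\|v\|^2 .
\]
Moreover, $\|\Gamma^{(i)}_{k,j}\|\le2$ for all $i$ and $j\le k$.
\end{lemma}
\begin{proof}
Let $\Delta=x'-x$. The identity $2u(u-\gamma u')=(u-\gamma u')^2+u^2-\gamma^2u'^2$ gives
\[
\|x'\|^2=\|x\|^2-\eta D_k(x)-\eta U_k(x)+\eta\gamma^2U_{k+1}(x)+2\eta\ip xv+\|\Delta\|^2 .
\]
Since $(a-b)^2\le a^2/\gamma+b^2/(1-\gamma)$ and $\eta\le1-\gamma$, we have $\eta\gamma^2U_{k+1}(x)\le\eta\gamma U_{k+1}(x')+\|\Delta\|^2$. Since $\|\hat A_kx\|^2\le D_k(x)$ and $\eta\le1/8$, we have $2\|\Delta\|^2\le\frac\eta2D_k(x)+4\eta^2\|v\|^2$. These prove the first claim. The same computation holds with agent $i$ omitted. Taking $v=0$ and iterating gives $\frac78\|\Gamma^{(i)}_{k,j}x\|^2\le\|x\|^2$.
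\end{proof}

\begin{lemma}\label{lem:dec}
Let $(s_j)_{j\ge-\ell}$ be a Markov chain with kernel $P$ with respect to a filtration $(\mathcal H_j)$. Let $x=\sum_{j=-\ell}^ka_j$, where $a_j$ is square-integrable and $\mathcal H_j$-measurable. Put $\Lambda=\sum_j\beta^{k-j}\rms{a_j}$.

(a) If $\bar\varepsilon=0$ and $\|\varepsilon(o)\|\le S$ for all $o$, then $|\E\ip{x}{\varepsilon(s_k,s_{k+1})}|\le8S\Lambda$.

(b) $\E[x^\top\Sigma x]\le3\,\E\ip{\phi(s_k)}{x}^2+60\Lambda^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:mix}, $\|\E[\varepsilon(s_k,s_{k+1})\mid\mathcal H_j]\|\le2S\rho(k-j)\le8S\beta^{k-j}$. Summing over $j$ gives (a).

For (b), define a seminorm on random vectors by $[z]^2=\E\ip{\phi(s_k)}{z}^2+\E[z^\top\Sigma z]$. It satisfies $[z]\le2\rms z$. Let $M=\phi(s_k)\phi(s_k)^\top-\Sigma$. If $a$ and $z$ are $\mathcal H_j$-measurable and $\nu=P^{k-j}(s_j,\cdot)$, then
\begin{align*}
|\E[a^\top Mz\mid\mathcal H_j]|&\le\|a\|\sum_s|\nu(s)-\pi(s)|\,|\ip{\phi(s)}z|\\
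&\le\|a\|\sqrt{2\rho(k-j)}\,\Big(\sum_s(\nu(s)+\pi(s))\ip{\phi(s)}z^2\Big)^{1/2}.
\end{align*}
Taking expectations and using Cauchy--Schwarz and \eqref{eq:mix},
\begin{equation}\label{eq:bil}
|\E[a^\top Mz]|\le3\beta^{2(k-j)}\rms a\,[z].
\end{equation}
Let $z_j=\sum_{l\le j}a_l$. As $M$ is symmetric, $x^\top Mx=\sum_ja_j^\top M(z_j+z_{j-1})$. Both $z_j$ and $z_{j-1}$ are within $L^2$ distance $\sum_{l\ge j}\rms{a_l}\le\beta^{-(k-j)}\Lambda$ of $x$. Thus $[z_j+z_{j-1}]\le2[x]+4\beta^{-(k-j)}\Lambda$, and \eqref{eq:bil} yields
\[
\E[x^\top\Sigma x]-\E\ip{\phi(s_k)}x^2\le6\Lambda[x]+12\Lambda^2\le\tfrac12[x]^2+30\Lambda^2 .
\]
Expanding $[x]^2$ and rearranging gives (b).
\end{proof}

The next two lemmas share a setting that covers both algorithms. The chains start at a time $-\ell\le0$ from arbitrary fixed states, and $x_0$ is a fixed vector. A function $f$ with $\|f(o)\|\le S$ is given. We put $\varepsilon=f-\bar f$ and $\hat\varepsilon_k=\frac1N\sum_i\varepsilon(o_{i,k})$. For a random sequence $x=(x_k)$, define
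\[
J_T(x)=w_T\,\E\|x_T\|^2+\eta\sum_{k=0}^{T-1}w_k\,\E D_k(x_k).
\]

\begin{lemma}[\textbf{Ideal channel}]\label{lem:key}
If $x_{k+1}=(I-\eta\hat A_k)x_k+\eta\hat\varepsilon_k$, then
\[
J_T(x)\le C\Big(\|x_0\|^2+(\eta\tau\beta^\ell S)^2+w_T\frac{\eta\tau S^2}{\mu N}\Big).
\]
\end{lemma}
\begin{proof}
Write $h=\eta\tau/N\le c_0$ and $X_k=\E\|x_k\|^2$. Let $\mathcal U_k,\mathcal D_k,\mathcal W_k$ be the expectations of $U_k(x_k),D_k(x_k),W_k(x_k)$, and set
\[
Y_k=S^2+\frac1\tau\sum_{j=0}^{k-1}\beta^{k-1-j}\mathcal D_j .
\]

\emph{Step 1: removing one agent.} Fix $i$ and $k$. Let $\mathcal H_j$ be generated by the states of agent $i$ up to time $j$ and the entire trajectories of the other agents. By independence, $(s_{i,j})$ is Markov for this filtration. Moving the terms of agent $i$ into the input of the recursion gives
\[
x_k=a_{-\ell}+\sum_{j=1}^ka_j,\qquad a_j=\frac\eta N\,\Gamma^{(i)}_{k,j}\big(\varepsilon(o_{i,j-1})-A(o_{i,j-1})x_{j-1}\big),
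\]
where $a_{-\ell}=\Gamma^{(i)}_{k,0}x_0+\eta\sum_{j=0}^{k-1}\Gamma^{(i)}_{k,j+1}\hat\varepsilon^{(i)}_j$ depends only on the other agents. Set $a_j=0$ for $-\ell<j\le0$. Each $a_j$ is $\mathcal H_j$-measurable. For $j\ge1$, Lemma~\ref{lem:energy} gives
\[
\rms{a_j}\le\frac{2\eta}N\big(2S+\rms{d_{i,j-1}(x_{j-1})}\big).
\]
Let $\Lambda_{i,k}$ be the quantity $\Lambda$ of Lemma~\ref{lem:dec} for this decomposition. Since $\rms{a_{-\ell}}\le\sqrt{X_k}+\sum_{j\ge1}\rms{a_j}$, we have
$\Lambda_{i,k}\le\beta^{k+\ell}\sqrt{X_k}+2\sum_{j\ge1}\beta^{k-j}\rms{a_j}$. By Cauchy--Schwarz and \eqref{eq:mix},
\begin{equation}\label{eq:Lam}
\frac1N\sum_i\Lambda_{i,k}^2\le2\beta^{2(k+\ell)}X_k+Ch^2Y_k .
\end{equation}

\emph{Step 2: the drift.} Apply Lemma~\ref{lem:dec} to each agent and average. Using \eqref{eq:Lam} and $S\le\sqrt{Y_k}$,
\[
|\E\ip{x_k}{\hat\varepsilon_k}|\le CS\beta^{k+\ell}\sqrt{X_k}+ChY_k,\qquad
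\omega X_k\le3\,\mathcal U_k+120\beta^{2k}X_k+Ch^2Y_k .
\]
For $k\ge k_1:=\lceil\tau\log_2(240/\omega)\rceil$, the second inequality gives $\mathcal U_k\ge\omega X_k/6-Ch^2Y_k$. For $k<k_1$ we use $\mathcal U_k\ge0$. Independence of the agents and \eqref{eq:mix} give $\E\|\hat\varepsilon_k\|^2\le4S^2/N+CS^2\beta^{2(k+\ell)}$. Insert these bounds into Lemma~\ref{lem:energy}, and use $X_k\ge\mathcal W_k$ and $\eta/N\le h\le1$:
\begin{equation}\label{eq:drift}
\mathcal W_{k+1}+\frac\eta2\mathcal D_k\le(1-\lambda\mathbf 1_{k\ge k_1})\mathcal W_k+C\eta hY_k+C\eta S\beta^{k+\ell}\sqrt{X_k}+C\eta^2S^2\beta^{2(k+\ell)} .
\end{equation}

\emph{Step 3: summation.} Let $\tilde w_k=\exp(\lambda\max\{k-k_1,0\})$. Then $\tilde w_{k+1}(1-\lambda\mathbf 1_{k\ge k_1})\le\tilde w_k$. For small $c_0$, \eqref{eq:step} gives $\lambda k_1\le1$, so $w_k/e\le\tilde w_k\le w_k$. Put $J^*=\max_{t\le T}J_t(x)<\infty$. From $e^\lambda\beta\le\beta^{1/2}$ and \eqref{eq:mix},
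\[
\eta\sum_{k<T}w_kY_k\le\frac{6w_TS^2}\mu+CJ^*,\qquad\sum_{k<T}w_k\beta^k\sqrt{X_k}\le C\tau\sqrt{J^*},\qquad\sum_{k<T}w_k\beta^{2k}\le C\tau .
\]
Multiply \eqref{eq:drift} by $\tilde w_{k+1}$, sum over $k<t$, and maximize over $t\le T$. The terms in $\mathcal W_k$ telescope, leaving
\[
J^*\le C\|x_0\|^2+ChJ^*+C\frac{hw_TS^2}\mu+C\eta\tau\beta^\ell S\sqrt{J^*}+C(\eta\tau\beta^\ell S)^2 .
\]
Take $c_0$ so small that $Ch\le1/4$, and bound the fourth term by $J^*/4+C(\eta\tau\beta^\ell S)^2$. The lemma follows.
\end{proof}

\begin{lemma}[\textbf{Noisy channel}]\label{lem:chan}
Let $y_{i,k}=f(o_{i,k})-A(o_{i,k})x_k$ and
\[
x_{k+1}=x_k-\eta\bar f+\frac\eta{pN}\sum_ib_{i,k}\Q(y_{i,k}).
\]
Then
\[
\E\|x_T\|^2\le Ce^{-\lambda T}\big(\|x_0\|^2+(\eta\tau\beta^\ell S)^2\big)+C\frac{\eta(\tau+\kappa)S^2}{\mu N}.
\]
\end{lemma}
\begin{proof}
Let $\xi_k=\frac1N\sum_i(b_{i,k}\Q(y_{i,k})/p-y_{i,k})$, and let $x^\circ$ be the sequence of Lemma~\ref{lem:key} started at $x_0$. Then $x_{k+1}=(I-\eta\hat A_k)x_k+\eta\hat\varepsilon_k+\eta\xi_k$, so
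\[
x=x^\circ+\eta\sum_{j\ge0}z^j,\qquad z^j_k=\begin{cases}\Gamma_{k,j+1}\xi_j,&k>j,\\0,&k\le j.\end{cases}
\]
Condition on the entire trajectories and on the channel variables before slot $j$. The $N$ summands of $\xi_j$ are then independent and centered, and \eqref{eq:chan} gives
\begin{equation}\label{eq:xi}
\E\|\xi_j\|^2\le\frac{2\kappa}N\big(S^2+\E D_j(x_j)\big).
\end{equation}
In particular, all second moments are finite, by induction. The sequence $x^\circ$, the matrices $\Gamma_{k,j}$ and the quadratic forms $D_k$ depend only on the trajectories. The same conditioning therefore removes all cross terms:
\[
J_T(x)=J_T(x^\circ)+\eta^2\sum_{j<T}J_T(z^j).
\]
Now condition instead on the states up to time $j+1$ and the channel variables up to slot $j$. This fixes $\xi_j$, and the chains continue independently from their current states. Lemma~\ref{lem:key}, started at time $j+1$ with $S=0$, gives $J_T(z^j)\le Cw_{j+1}\E\|\xi_j\|^2$. With \eqref{eq:xi},
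\[
J_T(x)\le J_T(x^\circ)+Cw_T\frac{\eta\kappa S^2}{\mu N}+C\frac{\eta\kappa}NJ_T(x).
\]
For small $c_0$, the last term is at most $J_T(x)/2$ by \eqref{eq:step}. Apply Lemma~\ref{lem:key} to $x^\circ$ and divide by $w_T$.
\end{proof}

\begin{remark}
Agents are removed only from the ideal recursion, which is linear. This is why no continuity of $\Q$ is needed.
\end{remark}

\textbf{Proof of Theorem~\ref{thm:main}.} Apply Lemma~\ref{lem:chan} with $x_k=\theta_k-\theta^*$, $f=g(\theta^*,\cdot)$, $S=3\sigma$ and $\ell=0$. Here $\bar f=0$, $y_{i,k}=g(\theta_k,o_{i,k})$ and $\eta(\tau+\kappa)=\alpha(p\tau+1+\zeta)$. \hfill$\square$

\medskip
\textbf{Proof of Corollary~\ref{cor}.} The condition on $T$ gives $\eta\le c_0/(\mu T_0)$, and hence $\eta\tau\le1/\mu$. Also $e^{-\eta\mu T/6}=1/(NT)$. Substitute these into \eqref{eq:main}. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:rec}.} Let $E_r=\E\|\vartheta_r-\theta^*\|^2$. Fix an epoch $r$, and write $\vartheta=\vartheta_{r-1}$, $B=B_r$ and $\tilde\theta=\vartheta+\bar A^{-1}\hat g$.

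\emph{Step 1: phase 4 approaches $\tilde\theta$.} Condition on everything up to the end of phase 2 and on the channel variables of phase 3. This fixes $\vartheta$ and $\tilde\theta$, and the chains then run for $B\ge K$ slots before phase 4. Take $f(o)=-A(o)(\tilde\theta-\vartheta)$, so that $\bar f=-\hat g$. In the variable $x=\theta-\tilde\theta$, phase 4 is the recursion of Lemma~\ref{lem:chan}, with $\ell=B$, $x_0=\vartheta-\tilde\theta$ and $S=2\|x_0\|$. The lemma applies if $c_1\le c_0$, because $T_1\ge T_0$. For $C_2\ge3$,
\[
\eta\tau\le1/\mu,\qquad\beta^{2\ell}\le2^{-K/\tau}\le\mu^2,\qquad\lambda K\ge c_1C_2/6,\qquad\frac{\eta(\tau+\kappa)}{\mu N}\le c_1 .
\]
Hence $\E\|\vartheta_r-\tilde\theta\|^2\le C(e^{-c_1C_2/6}+c_1)\,\E\|\vartheta-\tilde\theta\|^2$. Choose $c_1$ small and then $C_2$ large, so that the factor is at most $1/100$. The triangle inequality gives $\sqrt{E_r}\le1.1\rms{\tilde\theta-\theta^*}+0.1\sqrt{E_{r-1}}$, and so
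\begin{equation}\label{eq:ep}
E_r\le3\,\E\|\tilde\theta-\theta^*\|^2+E_{r-1}/50 .
\end{equation}

\emph{Step 2: $\tilde\theta$ is close to $\theta^*$.} We have $\tilde\theta-\theta^*=\bar A^{-1}(\hat g-\bar g(\vartheta))$. We first record a bound on batch averages. Let $\bar\varepsilon=0$ and $\|\varepsilon\|\le S$. Let $Z$ be the average of $\varepsilon$ over $B$ consecutive transitions, beginning at least $t$ steps after a fixed state. Since $|\E\ip{\varepsilon(o_k)}{\varepsilon(o_l)}|\le2S^2\rho(l-k-1)$ for $l>k$,
\begin{equation}\label{eq:batch}
\|\E Z\|\le2S\rho(t),\qquad\E\|Z\|^2\le CS^2\tau/B .
\end{equation}
Write $G_i-\bar g(\vartheta)=F_i+H_i$, where $F_i$ and $H_i$ are the phase-2 averages of $g(\theta^*,o_{i,k})$ and $(\bar A-A(o_{i,k}))(\vartheta-\theta^*)$.

The $F_i$ are independent. Their window begins at a fixed time that is at least $rK$, and $\rho(rK)\le\rho(K)^r$. The $H_i$ are independent given the history before the epoch, and their window begins $K$ slots into the epoch. Thus \eqref{eq:batch} gives
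\[
\E\Big\|\frac1N\sum_iF_i\Big\|^2\le C\sigma^2\Big(\frac\tau{NB}+\rho(K)^{2r}\Big),\qquad
\E\Big\|\frac1N\sum_iH_i\Big\|^2\le C\Big(\frac\tau{NB}+\rho(K)^2\Big)E_{r-1}.
\]
Given the $G_i$, the $NB$ uploads of phase 3 are independent. Also $\|G_i\|\le\|F_i\|+2\|\vartheta-\theta^*\|$. By \eqref{eq:chan} and \eqref{eq:batch},
\[
\E\Big\|\hat g-\frac1N\sum_iG_i\Big\|^2\le\frac\kappa{N^2B}\sum_i\E\|G_i\|^2\le\frac{C\kappa}{NB}\Big(\frac{\sigma^2\tau}B+E_{r-1}\Big).
\]
Combining the three bounds, and using $B\ge K$,
\begin{equation}\label{eq:tgt}
\E\|\tilde\theta-\theta^*\|^2\le C\Big(\frac{\tau+\kappa}{\mu^2NK}+\frac{\rho(K)^2}{\mu^2}\Big)E_{r-1}+C\sigma^2\Big(\frac{\rho(K)}\mu\Big)^{2r}+\frac{C\tau\sigma^2}{\mu^2NB}\Big(1+\frac\kappa B\Big).
\end{equation}

\emph{Step 3: combining the epochs.} We have $(\tau+\kappa)/(\mu^2NK)\le1/C_2$, and \eqref{eq:mix} gives $\rho(K)/\mu\le4\cdot2^{-C_2}$. Also $B\ge2^{r-L-3}T$. For large $C_2$, \eqref{eq:ep} and \eqref{eq:tgt} therefore give
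\[
E_r\le\frac{E_{r-1}}8+C\sigma^216^{-r}+C\,4^{L-r}V,\qquad V=\frac{\tau\sigma^2}{\mu^2NT}\Big(1+\frac\kappa T\Big).
\]
Unrolling yields $E_L\le8^{-L}(\delta_0^2+C\sigma^2)+CV$, which also holds when $L=0$. Since $L\ge T/(8K)-1$, the theorem follows. \hfill$\square$

\section{Examples and Lower Bounds}\label{sec:lower}
\textbf{Basic Setup.} We now test the bounds on examples that can be computed exactly. Observations 1 and 2 prove Theorem~\ref{thm:low}. Let $q=4^{-1/\tau}$, so that $1-q\le\min\{3/4,2/\tau\}$. A \emph{sticky chain} keeps its state with probability $q$, and otherwise redraws it from $\pi$. It has $\rho(t)=q^t$ and mixing time exactly $\tau$. Slowly refreshing chains were used for lower bounds in \cite{nagaraj}.

For $\nu\in[-\frac12,\frac12]^m$, consider the sticky chain on pairs $(j,z)\in[m]\times\{\pm1\}$ with $\pi(j,z)=(1+z\nu_j)/(2m)$. The feature is the $j$-th unit vector, the reward is $z$, and all agents start at $(1,1)$. Then $\omega=1/m$ and
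\begin{equation}\label{eq:inst}
m\bar A\,\theta^*=\nu,\qquad m\bar A=(1-\gamma q)I-\frac{\gamma(1-q)}m\mathbf 1\mathbf 1^\top .
\end{equation}

\textbf{Observation 1: \QF{} Pays for Both $\tau$ and $\kappa$.} Take $m=1$, $\nu=0$ and $\theta_0=1$. Then $\theta^*=0$ and the TD direction is $z-\mu\theta$. Let $a=1-\eta\mu$ and $\hat z_k=\frac1N\sum_iz_{i,k}$, and let $\xi_k$ be as in Lemma~\ref{lem:chan}. Then
\[
\theta_T=a^T+\eta\sum_{k<T}a^{T-1-k}(\hat z_k+\xi_k).
\]
We have $\E z_{i,k}=q^k$, and $\operatorname{Cov}(z_{i,k},z_{i,l})=q^{l-k}(1-q^{2k})\ge0$ for $k\le l$. The $\xi_k$ are centered, and uncorrelated with each other and with the $\hat z_l$. For $k\ge\tau$ and $N\ge2$,
\[
\E\xi_k^2=\frac{\kappa-1}{N^2}\sum_i\E(z_{i,k}-\mu\theta_k)^2\ge\frac{\kappa-1}{N^2}\sum_i\E(z_{i,k}-\hat z_k)^2\ge\frac{\kappa-1}{3N}.
\]
Let $n=\lceil\frac12\min\{T,1/(\eta\mu)\}\rceil$. The last $n$ indices $k<T$ satisfy $k\ge\tau$ and $a^{T-1-k}\ge1/2$. So the channel contributes at least $c\eta^2n(\kappa-1)/N$ to the variance of $\theta_T$.

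Suppose $1/T\le\eta\mu\le1/(2\tau)$. Then $a\ge0$ and $n\ge1/(2\eta\mu)\ge\tau$. The sum of $q^{|k-l|}$ over pairs of the last $n$ indices is at least $n\tau/4$, so the trajectories contribute a further $c\eta^2n\tau/N$. This gives $\E\theta_T^2\ge c\eta(\tau+\kappa)/(\mu N)$.

Now let $\eta$ be arbitrary. If $\eta\mu T\le1/2$, then $\E\theta_T\ge a^T\ge1/2$. Otherwise $\eta^2n\ge1/(8\mu^2T)$, and the channel term suffices. This proves part (a).

\textbf{Observation 2: Every Protocol Pays $1+\kappa/T$.} We use Assouad's method \cite{tsybakov}. The matrix $m\bar A$ in \eqref{eq:inst} is symmetric and does not depend on $\nu$. Its eigenvalues are $1-\gamma$ and, if $m>1$, $1-\gamma q$. Under the hypothesis of (b), they lie in $[1-\gamma,3(1-\gamma)]$. Let $\nu$ range over $\{\pm\Delta\}^m$, where
\[
\Delta^2=\min\Big\{\frac{(1-\gamma)^2}{4m},\frac{\tau m}{10n}\Big\},\qquad n=NT\min\{1,T/\kappa\}.
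\]
Then $\|\theta^*\|\le1/2$, so $\sigma=1$.

Call an agent \emph{heard} if, in at least one slot, its upload is neither erased nor zeroed by $\Q_\zeta$. This event depends only on the channel variables and has probability at most $\min\{1,T/\kappa\}$. Fix the channel variables and the randomness of the protocol. By induction over the slots, everything the server receives is a function of the trajectories of the heard agents.

Let $\nu$ and $\nu'$ differ in one coordinate. By convexity, one transition contributes Kullback--Leibler divergence at most
\[
(1-q)\,\frac\Delta m\log\frac{1+\Delta}{1-\Delta}\le\frac{5\Delta^2}{\tau m}.
\]
The heard agents make at most $n$ transitions in expectation. By the chain rule and data processing, the two laws of $\hat\theta$ have divergence at most $5n\Delta^2/(\tau m)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For uniformly random $\nu$, the sign of each coordinate of $m\bar A\hat\theta$ is therefore wrong with probability at least $1/4$. Hence $\E\|m\bar A\hat\theta-\nu\|^2\ge m\Delta^2/4$, and for some $\nu$,
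\[
\E\|\hat\theta-\theta^*\|^2\ge\frac{m\Delta^2}{36(1-\gamma)^2}\ge c\min\Big\{1,\frac\tau{\mu^2n}\Big\}.
\]
This proves part (b).

\textbf{Observation 3: The Step-Size Restrictions Are Needed.} Take zero rewards and the quantizer $\Q_\zeta$. The iterates are then linear in $\theta_0$. Letting $\delta_0\to\infty$ in \eqref{eq:main} gives $\E\delta_T^2\le C_1e^{-\eta\mu T/6}\delta_0^2$ for all $T$. Three scalar examples show what this inequality forces.
\begin{enumerate}
\item Let $\phi\equiv1$. Then $\E\theta_{k+1}^2=[(1-\eta\mu)^2+\eta^2\mu^2(\kappa-1)/N]\,\E\theta_k^2$. Decay requires $\eta(1-\gamma)(1+(\kappa-1)/N)<2$.
\item Take the sticky chain on $\{0,1\}$ with $\pi(1)=\omega$ and $\phi(s)=s$, started at $0$. With probability at least $e^{-4\omega NT/\tau}$, no agent visits state $1$, and then $\theta_T=\theta_0$. This forces $\eta(1-\gamma)\le24N/\tau$.
\item Take the chain on $\{0,\dots,n\}$, with $n\ge\tau$, that moves from $s$ to $\min\{s+1,n\}$ with probability $q$ and otherwise returns to $0$. Start it at $0$ and let $\phi(s)=\mathbf 1_{s=n}$. Its mixing time is $\tau$, $\omega=q^n$ and $\theta_n=\theta_0$. This forces $\eta\mu\tau\log_4(1/\omega)\le6\log C_1$.
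\end{enumerate}
For fixed $\gamma$, these are the restrictions in \eqref{eq:range}, up to constants.

\end{document}
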